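# THE COST OF ILL-CONDITIONING IN NOISY QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic in $N$ variables is determined by $(N+1)(N+2)/2$ exact values, however ill-conditioned it is. We find the cost of minimizing it when each value has an error of at most $\epsilon$ times the optimality gap, with $\epsilon\le 10^{-5}/N$. For condition number $\kappa$, the worst-case number of evaluations needed to reduce the energy norm of the error from $1$ to $\delta$ is
$$(1+o(1))\,\frac{N^2\log\kappa+8N\log(1/\delta)}{8\log(1/(\epsilon\sqrt N))}+O(N^2)$$
as $N\to\infty$ and $\delta\to0$. The lower bound holds for randomized methods, both for independent random errors and for noise that vanishes near the minimizer. A deterministic quasi-Newton variant of implicit filtering attains it. We also give bounds for each individual spectrum.

**Key words.** noisy optimization, implicit filtering, quasi-Newton methods, lower bounds, condition number

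**AMS subject classifications.** 65K05, 68Q17, 90C56

## 1. Introduction.

In this paper we ask how soon a method that samples a noisy function can begin to converge quickly. Choi and Kelley [6] study implicit filtering [11] with BFGS model Hessians and obtain superlinear convergence when the noise $\phi$ decays fast enough at the minimizer $x^*$ of the smooth part $f_s$. Their global theory uses the inequality
$$|\phi(x)|\le\epsilon\,(f_s(x)-f_s(x^*)), \tag{1.1}$$
which is (2.16) in [6]. They deduce it from a stronger hypothesis in which the noise level may depend on the problem. Since (1.1) is affine invariant, one might hope that it allows, for small $\epsilon$, a method whose cost does not depend on the condition number $\kappa$, at least for quadratic $f_s$.

We show that there is no such method. For $\epsilon\le10^{-5}/N$ and $\kappa$ above a fixed power of $1/\epsilon$, reducing the error by a factor of $400$ takes $\Omega(N^2\log\kappa/\log(1/\epsilon))$ evaluations. The noise can be zero near $x^*$, so no local decay condition removes this delay. We then find the leading constant in large dimension.

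For a given spectrum $\lambda_1\ge\dots\ge\lambda_N$ and a target error below $1/(64\sqrt N)$, the cost of ill-conditioning is
$$\frac{1}{2\log(1/\epsilon)}\sum_{i<j}\log\frac{\lambda_i}{\lambda_j},$$
up to an absolute factor and an additive $O(N^2)$. The factor tends to one when $N$ and the target are fixed, $\epsilon\to0$, and this quantity is large. The lower bounds apply to every class of smooth functions that contains the quadratics. The upper bounds are for quadratic $f_s$ only. We count evaluations, assume exact arithmetic otherwise, and do not optimize the lower-order constants.

Lower bounds for quadratics with exact data are known for gradients [3] and for function values [10]. Such bounds cannot exceed the cost of interpolation, so they stop growing with $\kappa$. The bounds of [2] and [13] concern general convex problems. That of [19] concerns additive noise of fixed variance, and the counting argument of [21] gives bounds of order $N\log(1/\delta)$ for comparison-based methods. Risteski and Li [17] identify the noise level at which approximately convex minimization ceases to be polynomial. We work below the corresponding level and determine the count itself.

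A start-up phase of the length found here appears in upper bounds for exact data. The superlinear estimates for BFGS in [18] take effect after $O(N\log\kappa)$ iterations, and randomized Hessian estimation [14], [20] has a similar learning phase. With exact values of a quadratic, interpolation avoids the factor $\log\kappa$. We know of no earlier proof that noise makes it necessary.

In § 2 we state the model problem and analyze the algorithm. In § 3 we prove the lower bound, using the trace-determinant function of Byrd and Nocedal [5] to show that function values are predictable and therefore carry little information. In § 4 we compare the two bounds.

## 2. Implicit Filtering with an Adaptive Stencil.

Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_A^2=x^TAx$.

### 2.1. The Model Problem.

We consider
$$f=f_s+\phi,\qquad f_s(x)=f^*+q(x),\qquad q(x)=\|x-x^*\|_A^2,\qquad |\phi|\le\epsilon q. \tag{2.1}$$
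The symmetric matrix $A$ has spectrum $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$, and $\kappa=\lambda_1/\lambda_N$. We normalize so that $\lambda_N\ge1$ and $\|x^*\|_A\le1$. The following is in force except in Proposition 4.4.

ASSUMPTION 2.1. *$N\ge2$, $0<\epsilon\le10^{-5}/N$, and $0<\delta<1/64$.*

A *method* evaluates $f$ at points $x_1,x_2,\dots$, each a Borel function of the earlier values and of an independent random seed. It *succeeds* in $T$ evaluations if $\|x_t-x^*\|_A\le\delta$ for some $t\le T$.

Let $\mathcal T(\lambda,\epsilon,\delta)$ be the least $T$ for which some method succeeds with probability at least $2/3$ on every problem (2.1) with spectrum $\lambda$ and Borel $\phi$. The method may depend on $\lambda$, $\epsilon$, and $\delta$.

Our bounds are in terms of $b=\log(1/\epsilon)$ and
$$\mathcal H=\frac12\sum_{i<j}\log\frac{\lambda_i}{\lambda_j}=\sum_{i=1}^{N-1}\log(\lambda_1\cdots\lambda_i)-\frac{N-1}{2}\log\det A, \tag{2.2}$$
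$$W=\mathcal H+N\log\frac1\delta,\qquad V=\frac12\sum_{j}\log\frac{\lambda_1}{\lambda_j}+\log\frac1\delta .$$
Note that $V\le W\le NV$.

### 2.2. Difference Gradients and the Quasi-Newton Step.

Once $f(0)$ is known, one evaluation estimates an $A$-norm. For $v\neq0$ let $t=1/(\epsilon\|v\|)$ and $F(v)=(f(tv)-f(0))/t^2$. With $a=\|tv\|_A\ge1/\epsilon$ we have
$$|t^2F(v)-a^2|\le2a+\epsilon(a+1)^2+\epsilon\le4\epsilon a^2.$$
Hence
$$|F(v)-\|v\|_A^2|\le4\epsilon\|v\|_A^2. \tag{2.3}$$
We treat $F$ and $f$ together by letting $(\Phi,z)$ stand for either $(F,0)$ or $(f,x^*)$.

The algorithm keeps a stencil $U=(u_1,\dots,u_i)$ and an $i\times i$ model $B$ of $G=U^TAU$. Set
$$\sigma=20\epsilon\sqrt N,\qquad\theta=25\sigma=500\epsilon\sqrt N.$$
With $n_B$ the number of updates of $B$ so far, we will maintain
$$|\|u_l\|_A^2-1|\le5\epsilon\ \ (l\le i),\qquad \|G-B\|_F^2+30\sigma^2n_B\le\|G-I\|_F^2\le400\,i\,\sigma^2. \tag{2.4}$$
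This implies that $n_B\le14N$ and that $\|G-I\|$ and $\|G-B\|$ are at most $0.01$.

For a point $x$ let $r=\|x-z\|_A$ and $\gamma=U^TA(x-z)$, and let $p$ be the $A$-distance from $x-z$ to the range of $U$. Then
$$r^2=p^2+\gamma^TG^{-1}\gamma. \tag{2.5}$$
We estimate $\gamma$ with the difference gradient at scale $h$,
$$(D_h\Phi(x))_l=\frac{\Phi(x+hu_l)-\Phi(x)-h^2}{2h},\qquad 1\le l\le i.$$
The error in each component is at most $[5\epsilon h^2+4\epsilon(r+1.01h)^2+4\epsilon r^2]/(2h)$. Therefore
$$\|D_h\Phi(x)-\gamma\|\le7\epsilon\sqrt N\,(h+r^2/h), \tag{2.6}$$
and the right side is at most $\sigma h$ when $r\le1.3h$.

Call a triple $(x,h,g)$ *valid* if $r\le1.1h$ and $g=D_h\Phi(x)$. The step from such a triple is
$$s=-B^{-1}g,\qquad x_+=x+Us. \tag{2.7}$$
It leaves $p$ unchanged. Given an estimate $g_+$ of $\gamma_+=U^TA(x_+-z)$, Broyden's update is
$$B_+=B+\frac{g_+s^T}{s^Ts}. \tag{2.8}$$
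The next lemma is a noisy form of the usual Frobenius norm estimate [4].

LEMMA 2.1. *Let (2.4) hold and let $(x,h,g)$ be valid. Then $r_+\le p+0.03h\le1.2h$. If $\|g_+-\gamma_+\|\le1.5\sigma h$ and $\|g_+\|>10\sigma h$, then (2.8) is defined and preserves (2.4).*

*Proof.* By (2.5) and (2.6), $\|g\|\le1.11h$, so $\|s\|\le1.2h$. Since
$$\gamma_+=(G-B)s+(\gamma-g),$$
we have $\|\gamma_+\|\le0.02h$. The first assertion follows from (2.5).

For the second, write $g_+=(G-B)s+w$, where $\|w\|\le2.5\sigma h<\|g_+\|/4$. In particular $s\ne0$. The update changes $B$ only on the span of $s$, and $(G-B_+)s=-w$. Hence
$$\|G-B\|_F^2-\|G-B_+\|_F^2=\frac{\|g_+-w\|^2-\|w\|^2}{\|s\|^2}\ge\frac{\|g_+\|^2}{2\|s\|^2}\ge30\sigma^2.\qquad\square$$

### 2.3. The Algorithm.

We build the stencil by pivoted Gram–Schmidt in the $A$-inner product, with repeated reorthogonalization as in [7]. With $B=I$, the bound (2.4) would guarantee only a contraction of order $N\epsilon$ per pass. The Broyden updates improve this to order $\sqrt N\epsilon$, which is what the lower bound allows.

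ALGORITHM 2.1. `sweep`$(v,h,g)$

1. Compute $v_+$ by (2.7), $h_+=F(v_+)^{1/2}$, and $g_+=D_{h_+}F(v_+)$.
2. If $\|g_+\|\le10\sigma h$, return $(v_+,h_+,g_+)$. Otherwise apply (2.8) and go to step 1 with the same $(v,h,g)$.

We keep a list of waiting triples. To *accept* $(v,h,g)$ means to remove it from the list, append $v/h$ to $U$, replace $B$ by $\operatorname{diag}(B,1)$, and compute the new component of the difference gradient of each triple still waiting.

ALGORITHM 2.2. `stencil`

1. Start with $U$ and $B$ empty. For each coordinate vector $e_j$ create a waiting triple with $v=e_j$, $h=F(e_j)^{1/2}$, and $g$ empty. Accept one with the largest $h$.
2. While the list is not empty:
   - (a) Select a waiting triple $(v,h,g)$ with the largest $h$.
   - (b) Replace it by $(v_+,h_+,g_+)=$ `sweep`$(v,h,g)$.
   - (c) If $h_+>\theta h$, replace it by `sweep`$(v_+,h_+,g_+)$ and accept the result.

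We call a pass through step 2 with $h_+\le\theta h$ a *contraction*.

LEMMA 2.2. *Algorithm* `stencil` *maintains (2.4) and terminates with $N$ columns. If step 2(c) accepts a triple that was selected with scale $h$, then its distance $p$ from the range of the previous stencil satisfies $\epsilon h\le p\le1.01h$.*

*Proof.* By (2.3), every triple has $0.99h\le\|v\|_A\le1.01h$ and is therefore valid. The same estimate gives the first part of (2.4), and all of (2.4) after step 1.

In `sweep`, Lemma 2.1 gives $h_+\le1.3h$, so $\|g_+-\gamma_+\|\le1.3\sigma h$. Thus the updates preserve (2.4), and there are finitely many of them. On return,
$$\|\gamma_+\|\le11.3\sigma h,\qquad r_+^2\le p^2+(12\sigma h)^2. \tag{2.9}$$

Suppose that $h_+>\theta h$. Then $r_+\ge24\sigma h$, so $p^2\ge3r_+^2/4$ and $p\ge0.85h_+\ge\epsilon h$. Also $p\le\|v\|_A\le1.01h$. The second call to `sweep` returns a scale $h_{++}\ge p/1.01\ge0.84h_+$. By (2.9), applied to that call, the new column $u$ satisfies
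$$\|U^TAu\|\le11.3\sigma h_+/h_{++}\le14\sigma.$$
Acceptance increases $\|G-I\|_F^2$ and $\|G-B\|_F^2$ by the same amount, which is at most $2(14\sigma)^2+25\epsilon^2\le400\sigma^2$. So (2.4) persists.

The range of $U$ is spanned by the coordinate vectors from which the accepted triples started. A waiting vector that started at $e_j$ lies in $e_j+\operatorname{range}U$ and so has $A$-norm at least $1$. Hence there are finitely many contractions. □

With the stencil in hand we minimize $f$.

ALGORITHM 2.3. `solve`

1. Call `stencil`. Set $x=0$, $h=1$, and $g=D_1f(0)$.
2. While $1.1h>\delta$:
   - (a) Compute $x_+$ by (2.7) and $g_+=D_{\theta h}f(x_+)$.
   - (b) If $\|g_+\|\le\theta h$, replace $(x,h,g)$ by $(x_+,\theta h,g_+)$. Otherwise recompute $g_+=D_hf(x_+)$ and apply (2.8).

The algorithm uses neither $\lambda$ nor $f^*$. The analysis uses only the size of each error, so the errors may be random or chosen adaptively.

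THEOREM 2.3. *Let Assumption 2.1 hold. On every problem (2.1), Algorithm* `solve` *succeeds in at most*
$$\frac{W+V}{\log(1/(500\epsilon\sqrt N))}+CN^2$$
*evaluations, where $C$ is an absolute constant.*

*Proof.* We first show that step 2 keeps the triple valid and maintains (2.4). Here $p=0$, so $r_+\le0.03h$ and $0.99r_+\le\|\gamma_+\|\le1.01r_+$. By (2.6), the gradient in step 2(a) satisfies
$$\|g_+-\gamma_+\|\le0.01(\theta h+r_+).$$
If $\|g_+\|\le\theta h$, then $r_+\le1.1\theta h$ and the new triple is valid. Otherwise $\|\gamma_+\|\ge0.96\theta h=24\sigma h$. The recomputed gradient has error at most $\sigma h$, so Lemma 2.1 applies.

The algorithm therefore ends at an evaluated point with $\|x-x^*\|_A\le\delta$. The steps that reduce $h$ cost at most
$$(N+1)\,\frac{\log(1/\delta)}{\log(1/\theta)}+O(N) \tag{2.10}$$
evaluations.

Next we count the contractions in `stencil`. Number the triples in order of acceptance, and let $d_j$ be the scale of the $j$th triple when it was last selected. At the $l$th acceptance all other waiting scales are at most $d_l$. So, for $l<j$, triple $j$ undergoes at most $\log(d_l/d_j)/\log(1/\theta)$ contractions after the $l$th acceptance.

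A contraction made with $i$ columns costs $i+1$ evaluations, apart from trials that end in an update. We charge one evaluation to each of $l=1,\dots,i$ and one more to $l=1$. The total is at most
$$\frac{1}{\log(1/\theta)}\Big(\sum_{l<j}\log\frac{d_l}{d_j}+\sum_j\log\frac{d_1}{d_j}\Big). \tag{2.11}$$

Let $p_j$ be the distance in Lemma 2.2, with $p_1$ the $A$-norm of the first accepted vector. Then $|\log(d_j/p_j)|\le b$. The product $p_1^2\cdots p_i^2$ is a principal minor of $A$. It is at most $\lambda_1\cdots\lambda_i$, with equality for $i=N$. The identity in (2.2), applied to the numbers $p_j^2$, gives
$$\sum_{l<j}\log\frac{p_l}{p_j}\le\mathcal H,\qquad\text{and also}\qquad\sum_j\log\frac{p_1}{p_j}\le\frac12\sum_j\log\frac{\lambda_1}{\lambda_j}.$$
Since $\log(1/\theta)\ge b/3$, the sum of (2.10) and (2.11) is at most $(W+V)/\log(1/\theta)+O(N^2)$.

The remaining work consists of initialization, $N$ acceptances, and at most $14N$ trials that end in an update. Each costs $O(N)$ evaluations. □

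## 3. Lower Bounds.

We use a random problem with the prescribed spectrum. Let $A=Q\operatorname{diag}(\lambda)Q^T$, where $Q$ is a Haar distributed orthogonal matrix. Let $f^*=0$ and $x^*=A^{-1/2}\xi^*$, where $\xi^*$ is uniform in the unit ball and independent of $Q$. The $t$th evaluation returns
$$y_t=(1+\epsilon\zeta_t)\,q(x_t), \tag{3.1}$$
with the $\zeta_t$ independent and uniform on $[-1,1]$.

Values returned at points with $q\le\delta^2$ do not affect success. At those points we replace $q$ in (3.1) by $q+\epsilon\delta^2$. Then
$$\big|\log y_t-\log(q(x_t)+\epsilon\delta^2)\big|\le3\epsilon\quad\text{for all }t. \tag{3.2}$$

In §§ 3.1–3.3 we fix a deterministic method that makes $T$ evaluations, and set
$$k=\lfloor2^{12}N\delta^2\rfloor<N,\qquad\tau=\frac{\epsilon^3}{48T}.$$
We show that a successful run contains a rough preconditioner, that a given preconditioner suits very few rotations $Q$, and that the values reveal $Q$ and $x^*$ slowly.

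### 3.1. A Successful Run Contains a Preconditioner.

The idea of forcing a method to produce many robustly independent vectors appears in the memory lower bounds of [15]. For $J\subset\{1,\dots,T\}$ define
$$K_J=\lambda_1^{-1}I+\sum_{t\in J}\frac{x_tx_t^T}{(2+2\sqrt{y_t})^2}.$$
This matrix is determined by the returned values.

LEMMA 3.1. *The probability that the method succeeds and no $J$ satisfies*
$$\operatorname{tr}(AK_J)\le2N,\qquad\det(AK_J)\ge\kappa^{-k}(\tau/6)^{2N} \tag{3.3}$$
*is at most $1/4$.*

*Proof.* Condition on $A$ and put $\xi_t=A^{1/2}x_t$, so that $q(x_t)=\|\xi_t-\xi^*\|^2$. Starting from $S_0=\{0\}$, *mark* $t$ if
$$\operatorname{dist}(\xi_t,S_{t-1})>\tau(1+\|\xi_t\|).$$
Let $S_t$ be the span of the marked vectors up to time $t$, and let $P_t$ be the orthogonal projector onto it. Then
$$\|(I-P_t)\xi_t\|\le\tau(1+\|\xi_t\|)\quad\text{for all }t. \tag{3.4}$$

Suppose that at least $N-k$ indices are marked. Let $J$ consist of the first $N-k$, and let $Z$ have columns $\xi_t/(2+2\sqrt{y_t})$, $t\in J$. By (3.2),
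$$\|\xi_t\|\le2+2\sqrt{y_t}\le6(1+\|\xi_t\|).$$
So the columns have norm at most one, and $\det Z^TZ\ge(\tau/6)^{2N}$. Since $A^{1/2}K_JA^{1/2}$ lies between $\kappa^{-1}I+ZZ^T$ and $I+ZZ^T$, (3.3) holds.

Let $\delta_1=\max(\delta,\epsilon)$. It now suffices to bound the probability of the following event $\mathcal B$: some $t$ has $q(x_t)\le\delta_1^2$, and $\dim S_t<N-k$ at the first such $t$.

Consider an auxiliary experiment in which the $t$th value is $(1+\epsilon\zeta_t)q_t'$, where
$$q_t'=\|\xi_t\|^2-2\xi_t^TP_t\xi^*+\|\xi^*\|^2.$$
While $q=q(x_t)>\delta_1^2$ we have $1+\|\xi_t\|\le2+\sqrt q\le3q/\epsilon^2$. Hence (3.4) gives $|q_t'/q-1|\le6\tau/\epsilon^2$. The laws of $(1+\epsilon\zeta_t)q$ and $(1+\epsilon\zeta_t)q_t'$ are then within $6\tau/\epsilon^3=1/(8T)$ in total variation. Coupling the two experiments step by step shows that their probabilities for $\mathcal B$ differ by at most $1/8$.

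In the auxiliary experiment, condition also on the $\zeta_t$. Apply Gram–Schmidt to the marked vectors, and after the run complete the result by a fixed rule to an orthonormal basis $o_1,\dots,o_N$. Each $o_j$ is a function of $\|\xi^*\|$ and $o_1^T\xi^*,\dots,o_{j-1}^T\xi^*$. By induction and rotation invariance, given these numbers the remaining component of $\xi^*$ is uniform on a sphere in the orthogonal complement of $o_1,\dots,o_{j-1}$. So the vector $(o_j^T\xi^*)_{j\le N}$ is uniform in the unit ball.

On $\mathcal B$, at the first time $t$ with $q(x_t)\le\delta_1^2$, (3.4) gives
$$\|(I-P_t)\xi^*\|\le\delta_1+3\tau\le\sqrt2\,\delta_1.$$
Thus the squares of the last $k+1$ coordinates sum to at most $2\delta_1^2$, and at least half of these coordinates have modulus at most $2\delta_1/\sqrt{k+1}$. A coordinate of a uniform point in the ball has density at most $\sqrt N$. By Markov's inequality, the auxiliary probability of $\mathcal B$ is at most $8\delta_1\sqrt{N/(k+1)}$. This is at most $1/8$, because $k+1>2^{12}N\delta^2$ and $1>2^{12}N\epsilon^2$. □

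### 3.2. Random Rotations.

LEMMA 3.2. *For every fixed symmetric positive definite $K$,*
$$\Pr(\operatorname{tr}(AK)\le2N)\le e^{N^2-\mathcal H}\det(AK)^{-(N-1)/2}.$$
*The right side does not depend on $Q$.*

*Proof.* Let $\Delta_i$ denote the leading principal minor of order $i$. We use
$$\mathbb E\prod_{i=1}^{N-1}\Delta_i(Q^TKQ)^{-1}=(\det K)^{-(N-1)/2}. \tag{3.5}$$
This is a case of a classical formula of Harish-Chandra (see [12]), and it has a short proof by induction on $N$. The case $N=1$ is trivial. Condition on the first column $u$ of $Q$ and put $a=u^TKu$. The Schur complement $S$ of $a$ in $Q^TKQ$ is a Haar rotation of a fixed matrix with determinant $\det K/a$, and $\Delta_i(Q^TKQ)=a\,\Delta_{i-1}(S)$. The conditional expectation is therefore
$$a^{-(N-1)}(\det K/a)^{-(N-2)/2}=a^{-N/2}(\det K)^{-(N-2)/2}.$$
Computing the volume of $\{x:x^TKx\le1\}$ in polar coordinates gives $\mathbb E\,a^{-N/2}=(\det K)^{-1/2}$. This proves (3.5).

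Now let $\Lambda=\operatorname{diag}(\lambda)$. If $\operatorname{tr}(AK)\le2N$, the arithmetic-geometric mean inequality gives
$$\lambda_1\cdots\lambda_i\,\Delta_i(Q^TKQ)=\Delta_i(\Lambda^{1/2}Q^TKQ\Lambda^{1/2})\le(2N/i)^i\le e^N.$$
By (2.2), the product in (3.5) is then at least $e^{\mathcal H-N^2}(\det A)^{(N-1)/2}$. Markov's inequality completes the proof. □

### 3.3. Predicting the Function Values.

We now let an observer follow the run and predict each value from a quasi-Newton model. The model is corrected by a weak secant update [9], in the log-determinant form used in [8]. Set
$$\omega=\frac{2V+b+2N}{T},\qquad\beta=3\epsilon+\omega+\sqrt{2\omega}. \tag{3.6}$$

LEMMA 3.3. *There are positive Borel functions $\hat y_t=\hat y_t(y_1,\dots,y_{t-1})$, defined for all positive arguments and not depending on $Q$ or $\xi^*$, such that every run satisfies*
$$\sum_{t=1}^T|\log(y_t/\hat y_t)|\le\beta T.$$

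*Proof.* Let $M$ be the matrix of the quadratic form
$$(x,a)\mapsto\|x-ax^*\|_A^2+\epsilon\delta^2a^2$$
on $\mathbb R^{N+1}$. Then $\det M=\epsilon\delta^2\det A$ and $M\preceq M_1:=3\operatorname{diag}(\lambda_1I,1)$.

Put $z_t=(x_t,1)$ and $\hat y_t=z_t^TM_tz_t$. Let $\bar y_t$ be the point of $[e^{-3\epsilon}y_t,e^{3\epsilon}y_t]$ nearest to $\hat y_t$, and define
$$M_{t+1}^{-1}=M_t^{-1}+(1/\bar y_t-1/\hat y_t)\,z_tz_t^T.$$
This rank-one change multiplies $\det M_t^{-1}$ by $\hat y_t/\bar y_t>0$, so it preserves positive definiteness.

Following [5], consider
$$\psi_t=\operatorname{tr}(MM_t^{-1})-\log\det(MM_t^{-1})-(N+1)\ge0.$$
Initially
$$\psi_1\le\log(\det M_1/\det M)=2V+b+(N+1)\log3\le\omega T.$$
By (3.2), $\bar y_t$ lies between $\hat y_t$ and $z_t^TMz_t$. With $\rho_t=\bar y_t/\hat y_t$, it follows that
$$\psi_{t+1}-\psi_t=z_t^TMz_t\,(1/\bar y_t-1/\hat y_t)+\log\rho_t\le1-\rho_t+\log\rho_t.$$

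Let $a_t=|\log\rho_t|$. Then
$$\rho_t-1-\log\rho_t\ge e^{-a_t}-1+a_t\ge\frac{a_t^2}{2+a_t}.$$
Summing and using Jensen's inequality, the mean $\bar a$ of the $a_t$ satisfies $\bar a^2/(2+\bar a)\le\omega$. Hence $\bar a\le\omega+\sqrt{2\omega}$. Finally, $|\log(y_t/\hat y_t)|\le a_t+3\epsilon$. □

### 3.4. The Main Estimate.

We combine the lemmas by comparing with an experiment whose values carry no information. This is a standard device in information-theoretic lower bounds; see, for example, [16].

THEOREM 3.4. *Let Assumption 2.1 hold, let $\nu=W/V$, and let $k=\lfloor2^{12}N\delta^2\rfloor$. Then*
$$\mathcal T(\lambda,\epsilon,\delta)\ge\frac{W-kN\log\kappa}{\log\big(900\,b/(\epsilon\sqrt\nu)\big)}-32N^2. \tag{3.7}$$
*The bound remains true if $f^*=0$ and $\phi$ is required to vanish where $\|x-x^*\|_A\le\delta$. It also holds for methods that succeed with probability at least $1/2$ under the independent errors (3.1).*

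*Proof.* We begin with independent errors. Fixing the seed, we obtain a deterministic method that succeeds on the random problem with probability at least $1/2$. Let it make $T$ evaluations, and let $\mathcal E$ be the event that it succeeds and some $J$ satisfies (3.3). By Lemma 3.1, $\Pr(\mathcal E)\ge1/4$.

Define a second law $\Pr_0$ as follows. The pair $(Q,\xi^*)$ is drawn as before. Independently of it, $\log y_t$ is drawn, given the earlier values, with density
$$(2\beta)^{-1}\exp(-|\log y_t-\log\hat y_t|/\beta).$$
Under the true law the conditional density of $\log y_t$ is at most $(1+\epsilon)/(2\epsilon)$. By Lemma 3.3, the likelihood ratio is at most $((1+\epsilon)e\beta/\epsilon)^T$. Therefore
$$1/4\le(3\beta/\epsilon)^T\,{\Pr}_0(\mathcal E). \tag{3.8}$$

Under $\Pr_0$, condition on the values. This fixes all $x_t$ and all $K_J$. Given $Q$ as well, success has probability at most $T\delta^N$. Put $R=\frac12kN\log\kappa$. Lemma 3.2 and a union bound over $J$ give
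$${\Pr}_0(\mathcal E)\le T\delta^N\,2^T\,e^{N^2-\mathcal H+R}\,(288T/\epsilon^3)^{N^2}\le(4e)^Te^{-W+R+6N^2b}.$$
The last step uses $T\le2^T$, $T^{N^2}\le N^{2N^2}e^T$, and $\max(N,288e)\le1/\epsilon$. With (3.8) we obtain
$$T\log(33\beta/\epsilon)\ge W-R-7N^2b. \tag{3.9}$$

Let $\ell$ be the denominator in (3.7). Since $1\le\nu\le N$, we have $b/2\le\ell\le2b$. Suppose that the method uses fewer evaluations than the right side of (3.7). Then $W>2R$, and $X=(W-R)/\ell$ exceeds both $32N^2$ and $W/(2\ell)$. By adding idle evaluations we may take $T=\lceil X\rceil-16N^2$, so that
$$\max(16N^2,\,W/(8b))\le T\le X-15N^2.$$
By (3.6), $\omega\le17b/\nu$ and $\beta\le26b/\sqrt\nu$. Hence $\log(33\beta/\epsilon)\le\ell$, and the left side of (3.9) is at most $W-R-7.5N^2b$. This contradiction proves the last assertion.

Now suppose that a method succeeds with probability at least $2/3$ for every fixed admissible $\phi$ that vanishes where $q\le\delta^2$. By storing values, we may assume that it never evaluates the same point twice. Run it on the random problem with independent errors. Its finitely many points are distinct. So, for a fine enough partition of $\mathbb R^N$ into cubes, two of them share a cube with probability at most $1/6$.

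Give each cube an independent variable $\zeta$, uniform on $[-1,1]$. On that cube set $\phi=\epsilon\zeta q$ where $q>\delta^2$, and $\phi=0$ elsewhere. Every realization is admissible. The run with this $\phi$ can be coupled with the run with independent errors so that they agree until the first success or the first repeated cube. Hence the method succeeds under independent errors with probability at least $2/3-1/6=1/2$, and (3.7) follows. □

## 4. Sharpness of the Bounds.

### 4.1. Arbitrary Dimension.

If $\delta<1/(64\sqrt N)$, then $k=0$. Since $V\le W$, $\ell\le2b$, and $\log(1/\theta)\ge b/3$, Theorems 2.3 and 3.4 give the following.

THEOREM 4.1. *Let Assumption 2.1 hold and let $\delta<1/(64\sqrt N)$. For every spectrum,*
$$\frac{W}{2\log(1/\epsilon)}-32N^2\le\mathcal T(\lambda,\epsilon,\delta)\le\frac{6W}{\log(1/\epsilon)}+CN^2.$$

In the worst case over spectra the leading constants agree. Define $\mathcal T_N^*(\kappa,\epsilon,\delta)$ in the same way as $\mathcal T$, but for the class of all problems with $I\preceq A\preceq\kappa I$.

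THEOREM 4.2. *Let Assumption 2.1 hold. If $\delta\le1/400$, then*
$$\mathcal T_N^*(\kappa,\epsilon,\delta)\ge\frac{N^2\log\kappa}{24\log(1/\epsilon)}-32N^2. \tag{4.1}$$
*As $N\to\infty$ and $\delta\to0$, uniformly in $\kappa\ge1$ and $\epsilon\le10^{-5}/N$,*
$$\mathcal T_N^*(\kappa,\epsilon,\delta)=(1+o(1))\,\frac{N^2\log\kappa+8N\log(1/\delta)}{8\log(1/(\epsilon\sqrt N))}+O(N^2). \tag{4.2}$$

*Proof.* For every spectrum in $[1,\kappa]$,
$$W+V=\frac12\sum_{i=1}^{N-1}(i+1)(N-i)\log\frac{\lambda_i}{\lambda_{i+1}}+(N+1)\log\frac1\delta\le\frac{(N+1)^2}{8}\log\kappa+(N+1)\log\frac1\delta.$$
Since $\log(1/(\epsilon\sqrt N))\ge b/2\to\infty$, Theorem 2.3 gives the upper bound in (4.2).

For the lower bounds take $\lceil N/2\rceil$ eigenvalues equal to $\kappa$ and the rest equal to $1$. Then $\mathcal H=\frac12\lfloor N^2/4\rfloor\log\kappa$ and $N/2\le\nu\le N$. The denominator in (3.7) is $\log(1/(\epsilon\sqrt N))+O(\log b)$, and $kN\le2^{12}\delta^2N^2$. This proves (4.2).

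For (4.1), use $\mathcal H\ge\frac19N^2\log\kappa$, the inequality $\frac19-2^{12}/400^2\ge\frac1{12}$, and $\ell\le2b$. □

Both bounds also apply to the errors (3.1). To leading order, therefore, independent errors of mean zero cost as much as adversarial ones.

Consider a finite difference method with $O(N)$ evaluations per iteration. By (4.1), once $\kappa$ exceeds a fixed power of $1/\epsilon$, it needs $\Omega(N\log\kappa/\log(1/\epsilon))$ iterations in the worst case to reduce the error by a factor of $400$. For fixed $\epsilon$ this is the order of the start-up phase in the BFGS estimates of [18]. The noise in these examples vanishes near $x^*$, so it satisfies the local hypothesis $|\phi(x)|=O(\|x-x^*\|^{2+2p})$ of [6] for every exponent $p$.

### 4.2. Fixed Dimension.

The term $V$ in Theorem 2.3 pays for the value at the center of each stencil. In fixed dimension most of these values can be omitted while the stencil is built.

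THEOREM 4.3. *Fix $N\ge2$ and $0<\delta<1/(64\sqrt N)$. If $\epsilon\to0$ and the spectrum varies so that $\mathcal H/\log(1/\epsilon)\to\infty$, then*
$$\mathcal T(\lambda,\epsilon,\delta)=\frac{1+o(1)}{2\log(1/\epsilon)}\sum_{i<j}\log\frac{\lambda_i}{\lambda_j}.$$

*Proof.* The lower bound is (3.7), with $k=0$ and denominator $b+O(\log b)$. In the rest of the proof, constants may depend on $N$ and $\delta$. By (2.4), $G=I+O(\epsilon)$.

We define a *short step* from $v$ at scale $\hat h$. Put $w=v/(10\sqrt N\hat h)$ and evaluate the $i$ numbers $F(u_l+w)-1$. Let $\hat c$ be a least squares fit of
$$\Gamma(c)=2c+\|c\|^2(1,\dots,1)^T$$
to these numbers over the ball $\|c\|\le1/(4\sqrt N)$. Set $v_+=v-10\sqrt N\hat h\,U\hat c$.

Suppose that $\|v\|_A\le2\hat h$ and $p\le\sqrt\epsilon\,\hat h$. Then $c=U^TAw$ lies in the ball, and by (2.3)–(2.5) the data equal $\Gamma(c)+O(\epsilon)$. On the ball, $\|\Gamma(c)-\Gamma(c')\|\ge\|c-c'\|$. Hence $\hat c=c+O(\epsilon)$ and
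$$\|v_+\|_A\le p+\vartheta\hat h,\qquad\vartheta=C_N\epsilon, \tag{4.3}$$
for some $C_N\ge1$. Take $\epsilon$ so small that $\vartheta\le\sqrt\epsilon$.

Fix an integer $m\ge1$ and modify `stencil` as follows. After selecting $(v,h,g)$, take $m$ short steps at scales $h,\vartheta h,\dots,\vartheta^{m-1}h$, ending at $v'$. Evaluate $h'=F(v')^{1/2}$.

- If $h'\le3\vartheta^mh$, replace the triple by $(v',h',D_{h'}F(v'))$. Such a block costs at most $(m+2)i$ evaluations.
- Otherwise discard the block, and repeat steps 2(b) and 2(c) on this triple until it is accepted.

By (4.3), the first case occurs whenever $p\le\vartheta^mh$. In the second case, therefore, acceptance takes $O(m)$ evaluations, and the scale $d_j$ at the last selection satisfies $|\log(d_j/p_j)|\le mb$. The proof of (2.4) is unchanged.

The count that led to (2.11), now applied to blocks, bounds the total cost of `solve` by
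$$(m+2)\,\frac{\mathcal H+O(mb)}{m\log(1/\vartheta)-\log3}+O(m)=\Big(1+\frac2m+o(1)\Big)\frac{\mathcal H}{b}.$$
Since $m$ is arbitrary, the theorem follows. □

### 4.3. The Size of the Noise.

For adversarial noise, the restriction $\epsilon=O(1/N)$ can be relaxed by at most a logarithmic factor if the cost is to remain polynomial in $N$ and $\log\kappa$. This follows from the hidden-cone argument of [17], which we include for completeness.

PROPOSITION 4.4. *Let $N\ge2$, $0<\epsilon<1$, $\kappa\ge4/\epsilon$, $0<\delta\le1/2$, and $\lambda=(\kappa,\dots,\kappa,1)$. Then $\mathcal T(\lambda,\epsilon,\delta)\ge\frac13e^{N\epsilon/8}$.*

*Proof.* Let $u$ be uniform on the unit sphere, and take $A=\kappa I-(\kappa-1)uu^T$, $x^*=u$, and $f^*=0$. Put $q_0(x)=\kappa\|x\|^2+1$ and $\alpha=\sqrt\epsilon/2$. Outside the cone $|u^Tx|>\alpha\|x\|$,
$$|q-q_0|\le(\alpha^2+\alpha/\sqrt\kappa)\,q_0\le\epsilon q_0/2.$$
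There $q\ge q_0/2>\delta^2$, and so $|q-q_0|\le\epsilon q$. Thus we may set $f=q_0$ outside the cone and $f=q$ inside it.

A successful method must enter the cone, and until it does its points are those of its run on $q_0$. Each of these lies in the cone with probability at most $2e^{-N\alpha^2/2}$ [1, Lemma 2.2]. Hence $2Te^{-N\epsilon/8}\ge2/3$. □
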